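\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CF}{C_{\mathrm F}}

\begin{document}

\title{On the Feedback Capacity of the Enlightened Dictator Channel and Related Semantic Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The published zero-error codes for the semantic channel $M_{K_1,K_2}$ simply constrain the run lengths of the input. We ask how far their rates can be improved when feedback, variable length and a vanishing probability of error are all allowed. For the enlightened dictator channel $M_{K_1,1}$ we determine this limit exactly for every $K_1\ge3$, and we attain it by variable-length feedback codes that never err. As $K_1\to\infty$, the run-length code has redundancy asymptotic to $2^{-K_1}\log e$, of which only $(1+o(1))4^{-K_1}\log e$ can be removed. With long output memory alone, asymptotically one quarter of the redundancy can be removed. For $K_1\ge K_2\ge3$, where input memory is known to cost no zero-error capacity, we show that it costs feedback capacity exactly when $K_1$ is below an explicit threshold, which grows like $\frac{2\ln2}{3}2^{K_2}$.
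\end{abstract}

\section{Introduction}
Shannon \cite{shannon} defined the zero-error capacity as the best rate of block codes that are always decoded correctly. Computing it is a packing problem, and even the pentagon had to wait for Lov\'asz \cite{lovasz}. Once a good zero-error code is known, a second question arises: how much of its redundancy is forced by the channel, and how much by the rules of block coding? For a memoryless channel the ordinary capacity gives a ceiling that feedback cannot raise. For a channel with memory this role is played by the feedback capacity, which is known exactly in few cases.

Ahlswede, Cai and Zhang \cite{acz} began the study of zero-error coding with memory, and binary channels with one memory were later solved in \cite{cfk,ccgy}. The main example of \cite{acz} is the enlightened dictator channel, in which a change of input after $K-1$ equal inputs produces a random output. The sequences without $K$ consecutive equal symbols form a zero-error code for it. Their rate is $\log\lambda_K$, where $\lambda_K$ is the positive root of $\sum_{r=1}^{K-1}\lambda^{-r}=1$. Cao, Shao and Ge \cite{csg} let runs of outputs trigger noise as well, which gives the semantic channel $M_{K_1,K_2}$. They showed that its zero-error capacity is $\log\lambda_{K_2-1}$ if $K_2\ge3$ and either $K_1=1$ or $K_1\ge K_2$. For $K_2>K_1\ge2$ and $K_2\ge4$ they gave bounds.

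The two smallest members of this family have been solved with feedback, under other names. The channel $M_{2,1}$ is the Ising channel \cite{bb}, whose feedback capacity $0.5755$ was found by Elishco and Permuter \cite{ep}. That result is the closest to ours. The channel $M_{1,2}$ is a POST channel, with capacity $\log\frac54$ \cite{paw}. For longer memories one has a dynamic programming formulation \cite{pcvw} and bounds from auxiliary graphs \cite{spp}. To our knowledge, neither has produced the feedback capacity of $M_{K_1,1}$ for any $K_1\ge3$. The difficulty is that the state is hidden from the receiver, and that the number of states grows with $K_1$.

{\it Contributions:} We prove lower bounds on the redundancy of all codes, and construct codes that meet them.
\begin{itemize}
\item For $K_2=1$ and every $K_1\ge3$ we determine the feedback capacity (Theorems \ref{t:main} and \ref{t:three}). It exceeds $\log\lambda_{K_1}$ by $(1+o(1))4^{-K_1}\log e$. With vanishing error, a gain of this order is possible even without feedback (Corollary \ref{c:gap}).
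\item For $K_1=1$ a short calculation shows that the redundancy of \cite{csg} can be reduced by a factor tending to $3/4$, and no further (Theorem \ref{t:out}).
\item For $K_1\ge K_2\ge3$ we decide exactly when the input memory lowers the feedback capacity (Theorem \ref{t:threshold}). The condition $K_1\ge K_2$ of \cite{csg} is replaced by one that is exponential in $K_2$.
\end{itemize}
Every capacity that we determine is attained with zero error by variable-length feedback codes. For the other pairs with $K_1,K_2\ge2$ we prove only upper bounds (Theorems \ref{t:out} and \ref{t:all}).

{\it Notations:} Logarithms are binary unless written $\ln$. For a bit $c$ we write $\bar c=1-c$, and $c^L$ is the string of $L$ copies of $c$. Throughout, $a=K_1-1$ and $b=K_2-1$.

\section{Problem Formulation}
\subsection{Channel with memory}
The channel $M_{K_1,K_2}$ has binary inputs $x_t$ and outputs $y_t$, $t\ge1$. Slot $t$ is \emph{noisy} if at least one of the following holds:
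\begin{itemize}
\item[(a)] $t\ge K_1\ge2$ and $x_t\ne x_{t-1}=\dots=x_{t-a}$;
\item[(b)] $t\ge K_2\ge2$ and $x_t\ne y_{t-1}=\dots=y_{t-b}$.
\end{itemize}
In a noisy slot, $y_t$ is a fresh fair bit. Every other slot is \emph{clean} and has $y_t=x_t$. Thus $K_1=1$ switches off (a), and $K_2=1$ switches off (b).

We follow the channel one output run at a time. Suppose that a maximal output run of the symbol $c$ starts in slot $t_0$ and has length $r$. For $1\le t\le r$, we call slot $t_0+t$ its \emph{position} $t$. The run is prolonged at positions $1,\dots,r-1$ and ended at position $r$. Let $N$ be the number of its noisy positions.

If $x_{t_0}=c$, the \emph{head start} $h$ of the run is the number of consecutive copies of $c$ sent just before slot $t_0$. If $x_{t_0}\ne c$, we put $h=-1$. The first run has $h=0$. The head start of the following run is denoted by $h'$.

\subsection{Feedback capacity}
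\begin{defn}[feedback codes]
A code consists of a finite message set $\mathcal M$, rules that give $x_t$ as a function of the message and $y_1,\dots,y_{t-1}$, a stopping time $T$ of the output, and a decoder that reads $y_1,\dots,y_T$. The message is uniform, and the rate is $\log|\mathcal M|/\E T$. The code has \emph{fixed length} if $T$ is constant, and is \emph{zero-error} if its error probability is $0$.
\end{defn}

\begin{defn}[feedback capacity]
A rate is \emph{achievable} if it is the limit of the rates of codes with $|\mathcal M|\to\infty$ and error probability tending to $0$. The supremum of the achievable rates is $\CF(M_{K_1,K_2})$.
\end{defn}

Both the zero-error capacity studied in \cite{csg} and the ordinary capacity without feedback are at most $\CF$.

\section{Main Results}
We treat the cases $K_2=1$, $K_1=1$ and $K_1,K_2\ge2$ in turn. They share one lemma, which adapts known tools to runs. Its converse is the duality bound with a finite-state test law \cite{than,sp}. Its direct part is in the spirit of \cite{spp}, followed by the confirmation step of \cite{burn,yi}. The new work lies in finding test laws and senders for which the two parts meet.

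A \emph{test system} consists of a number $z\in(0,1)$, a finite set of states $s$ with an initial state, a rule giving the next state $s'$ from $s$ and the run length $r$, probability laws $Q(r|s)$ on $r\ge1$, and weights $v(s,h)$. We require $Q(r|s)z^{-r}$ and $v(s,h)$ to lie between two positive constants. Put
\begin{equation}\label{e:u}
u_s(r,h')=2Q(r|s)z^{-r}v(s',h'),\qquad D=N-1+\log u_s(r,h')-\log v(s,h).
\end{equation}
In the next lemma, $\E D$ is conditioned on all inputs and outputs up to the start of the run.

\begin{lemma}\label{l:test}
Fix a semantic channel and a test system.
\begin{itemize}
\item[(i)] If $\E D\ge0$ for every history and every way of sending that ends the run in finite expected time, then $\CF\le-\log z$.
\item[(ii)] Suppose that a randomized sender starts with $x_1=0$, always has $\E D=0$, and gives each run length the law $Q(\cdot|s)$ conditionally on the earlier outputs. Then $-\log z$ is achievable by fixed-length codes, and also by zero-error codes.
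\end{itemize}
\end{lemma}

\begin{IEEEproof}
The weights $v$ telescope, so the first $J$ runs satisfy
\begin{equation}\label{e:tel}
\sum_{j\le J}\bigl(-\log Q(r_j|s_j)-N_j\bigr)=-\log z\sum_{j\le J}r_j-\sum_{j\le J}D_j+O(1).
\end{equation}

(i) After a code stops, keep sending the complement of the last output until the output changes. This adds at most $2$ to $\E T$, so we may assume that $T=1+r_1+\dots+r_J$. Given the message, the realized output has probability $2^{-\sum N_j}$. The stopped outputs form a prefix-free set, on which $\frac12\prod Q(r_j|s_j)$ has total mass at most $1$. Hence the mutual information between message and output is at most $1$ plus the mean of \eqref{e:tel}.

The event $J\ge j$ is decided before run $j$, and $\sum_{j\le J}|D_j|=O(T)$. Therefore $\E\sum_{j\le J}D_j\ge0$. For error probability $P_e$, Fano's inequality gives $(1-P_e)\log|\mathcal M|\le-\E T\log z+O(1)$.

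(ii) Give each message an independent copy $U$ of the sender's random seed. Let $\bm y$ be the output up to its first change after slot $n-\sqrt n$. Since $Q$ has geometric tails, this change occurs by slot $n$ with probability $1-o(1)$. For the true seed, $\log(P(\bm y|U)/P(\bm y))$ equals \eqref{e:tel}. The $D_j$ are martingale differences with bounded second moments. By Kolmogorov's inequality, \eqref{e:tel} is $-n\log z+o(n)$ in probability. For any other seed, the likelihood ratio exceeds $2^{nR}$ with probability at most $2^{-nR}$. Threshold decoding therefore gives codes of length $n$, with rate tending to $-\log z$ and vanishing error. After discarding half of the messages, the maximal error vanishes too.

To remove the errors, let $L=\lceil\sqrt n\,\rceil$. The sender knows the receiver's estimate. It appends $0^L1^L$ if the estimate is right and $0^{2L}$ otherwise. The receiver accepts if the $L$th of these outputs is $0$ and the last is $1$. Under a constant input $c$, each output equals $c$ with probability at least $\frac12$, and once it equals $c$ it stays there. So a wrong estimate is never accepted, and a right one is accepted with probability $1-o(1)$.

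After a rejection, the sender transmits a $1$ and starts again. With probability at least $\frac14$, this $1$ and the following $0$ arrive unchanged, and the channel then behaves as in the first attempt. Each retry thus succeeds with probability at least $\frac14-o(1)$, and $\E T=n(1+o(1))$.
\end{IEEEproof}

Every exact value below comes from Lemma \ref{l:test}. It is therefore also the usual fixed-length feedback capacity, and the variable-length zero-error feedback capacity.

\subsection{The $K_2=1$ case}
Let $a\ge2$, and consider a run of $c$ with $h\in\{0,1\}$. The sender chooses the first position $t$ at which it \emph{switches} to $\bar c$. If $t+h<a$, the switch is clean and the outcome is $(r,h')=(t,0)$. Otherwise the switch is noisy. It gives the outcome $(t,0)$ with probability $\frac12$, and \emph{fails} with probability $\frac12$.

After a failure, the current input run has length $1<a$. The sender may repeat $\bar c$, or return to $c$ and switch later. Without further noise it can obtain exactly the outcomes in
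\[
\mathcal F_t=\{(t+1,1),\ (t+2,0),\ (t+3,0),\dots,(t+a,0)\}.
\]
Its only other option is a new noisy switch at a position beyond $t+a$. In particular, $h'\in\{0,1\}$ again.

A \emph{plan} is either a clean switch, or a noisy switch at some $t$ together with a \emph{fallback} in $\mathcal F_t$, to be used on failure.

\begin{lemma}\label{l:local}
Suppose that for all $s$, all $h\in\{0,1\}$ and all $t\ge1$, with $v=v(s,h)$,
\begin{align}
&u_s(t,0)\ge2v &&\text{if }t+h<a,\label{e:clean}\\
&u_s(t,0)\,u_s(r,h')\ge v^2\ \text{ for all }(r,h')\in\mathcal F_t &&\text{if }t+h\ge a,\label{e:noisy}\\
&u_s(t,0)\ge v/2 &&\text{if }t+h\ge a.\label{e:retry}
\end{align}
Then the hypothesis of Lemma \ref{l:test}(i) holds. A plan has $\E D=0$ if it is \emph{tight}, that is, if its instance of \eqref{e:clean} or \eqref{e:noisy} is an equality.
\end{lemma}

\begin{IEEEproof}
A clean plan has $D=\log(u_s(t,0)/2v)$. A noisy plan has $\E D=\frac12\log(u_s(t,0)u_s(r,h')/v^2)$. It remains to allow repeated noisy switches. Let $\mu$ be the infimum of $\E D$ over all ways of sending that begin with a noisy switch. It is finite because $u_s$ is bounded below. A sender that switches noisily at $t$, and again after a failure, has
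$\E D\ge\frac12\log(u_s(t,0)/v)+\frac12(1+\mu)\ge\mu/2$
by \eqref{e:retry}. Hence $\mu\ge\min\{0,\mu/2\}$, so $\mu\ge0$.
\end{IEEEproof}

\begin{theorem}[feedback capacity of $M_{K_1,1}$, $K_1\ge4$]\label{t:main}
Let $K_1\ge4$. Then $\CF(M_{K_1,1})=-\log z$, where $z$ is the unique root in $(0,1)$ of
\begin{equation}\label{e:main}
\sigma+\frac{z^a\sqrt{(1+z^a)(\sigma+z^{a+1})}}{1-z^{a+2}}=1,\qquad \sigma=z+z^2+\dots+z^{a-1}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The left side of \eqref{e:main} increases from $0$ to $\infty$, and is below $1$ at $z=\frac12$. Since $z+z^2\le\sigma<1$, we have $\frac12<z<0.62$, $\sigma>\frac34$ and $z^a<\frac14$. Put
\[
\theta=\sqrt{\frac{\sigma+z^{a+1}}{1+z^a}},\qquad \beta=1-(1-\theta^2)z^{a-1}.
\]
Then $\theta^2\ge(\frac34+\frac12z^a)/(1+z^a)>0.7$, and so
\begin{equation}\label{e:theta}
z<\theta^2<1,\qquad 2\theta^3>1.
\end{equation}

The test system has two states $A$ and $B$, and starts in $A$. For $r\ge a$, let $j=(r-a)\bmod(a+2)$. The next state is $B$ if $r\ge a$ and $j=1$, and is $A$ otherwise. Set
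\[
v(A,0)=v(A,1)=1,\qquad v(B,0)=\theta^2/\beta,\qquad v(B,1)=1/\beta.
\]
The first row below defines $Q(\cdot|A)$. The other rows follow from \eqref{e:u}.
\[
\begin{array}{c|cccc}
 & r<a & j=0 & j=1 & 2\le j\le a+1\\\hline
2Q(r|A)z^{-r} & 2&\theta&\beta/\theta&1/\theta\\
u_A(r,0)&2&\theta&\theta&1/\theta\\
u_A(r,1)&2&\theta&1/\theta&1/\theta
\end{array}
\]
The period that starts at $r=t$ has mass $\frac12z^t[\theta(1+z^a)+(\sigma+z^{a+1})/\theta]$. Thus \eqref{e:main} says that $Q(\cdot|A)$ sums to $1$. Let $Q(a-1|B)=\theta^2z^{a-1}/\beta$, and let $Q(r|B)=Q(r|A)/\beta$ for all other $r$. This also sums to $1$. We have $u_B=u_A/\beta$, except that $u_B(a-1,\cdot)=2\theta^2/\beta$.

We first prove the converse. Conditions \eqref{e:clean} and \eqref{e:retry} can be read from these values. For $t\ge a$, condition \eqref{e:noisy} in either state follows from $u_A(t,0)u_A(r,h')\ge1$ on $\mathcal F_t$. If $u_A(t,0)=1/\theta$, this holds because every entry is at least $\theta$. Otherwise $t$ has $j\in\{0,1\}$, and every outcome in $\mathcal F_t$ has $u_A=1/\theta$. The remaining case is $t=a-1$ and $h=1$. It requires $2\theta\ge1$ in state $A$ and $2\theta^3\ge1$ in state $B$, and both follow from \eqref{e:theta}.

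Now we construct the sender. It maintains the following invariant, conditionally on the past outputs: $h=0$ in state $A$, and $\Pr(h=0)=Q(a-1|B)$ in state $B$.

In state $A$, it switches at each $r<a$ with probability $z^r$. For each $t\ge a$ with $j=0$, it switches at $t$ with probability $\theta z^t$, and at $t+1$ with probability $\theta z^{t+a}$. We attach fallbacks to these two switches with the total probabilities
\[
z^t(z-z^a)/\theta\ \text{ for }(t+1,1),\qquad z^{t+i}/\theta\ \text{ for }(t+i,0),\quad 2\le i\le a+1.
\]
The sums agree, since $\theta(1+z^a)=(\sigma+z^{a+1})/\theta$. By $z<\theta^2<1$, the switch at $t+1$ can supply all of $(t+a+1,0)$ and put its remainder on $(t+a,0)$. Both outcomes lie in $\mathcal F_{t+1}$ because $a\ge3$. The switch at $t$ supplies the rest.

A noisy plan gives each of its two outcomes half of its probability, so $r$ has the law $Q(\cdot|A)$. We have $h'=0$ unless $j=1$, and in that case $\Pr(h'=0\mid r)=\theta^2z^{a-1}/\beta$. This is the invariant.

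In state $B$, the sender switches at $a-1$ if $h=0$. If $h=1$, it draws a plan as in state $A$, conditioned on not switching at $a-1$. Since $\Pr(h=1)=(1-z^{a-1})/\beta$, the run length has the law $Q(\cdot|B)$, and the invariant is again preserved. Every plan used is tight. Lemmas \ref{l:test} and \ref{l:local} complete the proof.
\end{IEEEproof}

For $K_1=3$ the inequality $2\theta^3\ge1$ fails. The optimal sender then sometimes makes a noisy switch at position $1$, and we use five states. Define
\[
H=\frac{z^2}{1-z^2},\quad G=\frac{zH}{4},\quad
\alpha_1=\frac{H+z^4}{1-z^4},\quad \alpha_2=\frac{z^3+z^6}{1-z^4},\quad \alpha_3=\frac{z^4G}{1-z^4},
\]
\[
\Psi(z,p,q)=z+\frac{z^2}{2}\Bigl(p+\frac{z^2}{p}+\frac{G}{p^2q}+\alpha_1q+\frac{\alpha_2}{q}+\frac{\alpha_3}{q^3}\Bigr).
\]

\begin{theorem}[feedback capacity of $M_{3,1}$]\label{t:three}
$\CF(M_{3,1})=-\log z\approx0.7614$, where $z$ is the unique root in $(0,1)$ of $\min_{p,q>0}\Psi(z,p,q)=1$.
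\end{theorem}

\begin{IEEEproof}
We first locate the minimizer. The function $\Psi$ is strictly increasing in $z$ and strictly convex in $(\ln p,\ln q)$. Its derivatives in $p$ and $q$ are $z^2g_1/(2p^2)$ and $z^2g_2/(2q^2)$, where
\[
g_1=p^2-z^2-\frac{2G}{pq},\qquad g_2=\alpha_1q^2-\alpha_2-\frac{G}{p^2}-\frac{3\alpha_3}{q^2}.
\]
All coefficients increase with $z$. For $0.5899\le z\le0.59$ they satisfy
\begin{gather*}
z^2\in[0.34798,0.3481],\qquad G\in[0.0787,0.07877],\qquad \alpha_1\in[0.745,0.7455],\\
\alpha_2\in[0.28149,0.2817],\qquad \alpha_3\in[0.01084,0.01086].
\end{gather*}
Consider the box $0.7773\le p\le0.778$, $0.788\le q\le0.7895$. Substituting the least favorable endpoints gives, on its four sides,
\begin{align*}
g_1&<-2\cdot10^{-4}\ \ (p=0.7773),& g_1&>2\cdot10^{-4}\ \ (p=0.778),\\
g_2&<-9\cdot10^{-4}\ \ (q=0.788),& g_2&>2\cdot10^{-5}\ \ (q=0.7895).
\end{align*}
So the minimum over the box is interior, and it is the global minimum. The same substitution gives $|g_1|,|g_2|<0.002$ on the box. The minimum is therefore within $10^{-5}$ of $\Psi(z,0.7775,0.789)$, which is $0.99995\ldots$ at $z=0.5899$ and $1.00035\ldots$ at $z=0.59$. Hence the root $z$ lies in this interval. Its minimizer $(p,q)$ lies in the box and satisfies
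\begin{equation}\label{e:pq}
\Psi=1,\qquad g_1=g_2=0,\qquad 2q^4<p<q.
\end{equation}

Next we define the test system. Each state has a type, $A$ or $B$, and an index $\rho$. It carries a sequence $\xi_0,\xi_1,\dots$ and two masses $n^0,n^1$:
\[
\begin{array}{c|ccc}
 &(\xi_k)_{k\ge0}&n^0&n^1\\\hline
A_\rho&p,q,q,\dots&z\rho&1-z\\
B_\rho&\tau,\tau,\tau,\dots\ \text{ with }\tau=1/(2\rho)&(H\rho-G/\rho)/z&2G/(z\rho)
\end{array}
\]
The initial state is $A_1$. After a run of length $4k+3$, the next state has the other type and the index $\xi_k\xi_{k+1}$. After any other run it is $A_1$. The states that occur are $A_1$, $B_{pq}$, $B_{q^2}$, and $A_{\tau^2}$ for the two resulting values of $\tau$. Both values lie in $(0.8,0.82)$. In particular $z<\tau^2<1$, every index lies in $(\frac12,1]$, and all masses are positive.

Fix a state $s$. Put $\phi=n^0+n^1$, $v(s,0)=\rho/\phi$ and $v(s,1)=1/\phi$. Let $m_k^h$ be $z/\xi_k$ times the mass $n^h$ of the state that follows a run of length $4k+3$. Explicitly,
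\[
(m_k^0,m_k^1)=\Bigl(Hq-\frac{G}{\xi_k^2q},\ \frac{2G}{\xi_k^2q}\Bigr)\ \text{ in type }A,\qquad
(m_k^0,m_k^1)=\Bigl(z^2\tau,\ \frac{z(1-z)}{\tau}\Bigr)\ \text{ in type }B.
\]
Let $Q(1|s)=z\rho/\phi$, so that $\phi u_s(1,0)=2\rho$. For $t=4k+2$, the first row below defines $Q$, and the others follow.
\[
\begin{array}{c|cccc}
r&t&t+1&t+2&t+3\\\hline
2\phi Q(r|s)z^{-t}&\xi_k&m_k^0+m_k^1&z^2/\xi_k&z^3/\xi_{k+1}\\
\phi u_s(r,0)&\xi_k&\xi_{k+1}&1/\xi_k&1/\xi_{k+1}\\
\phi u_s(r,1)&\xi_k&1/\xi_k&1/\xi_k&1/\xi_{k+1}
\end{array}
\]
Summing the geometric series, $\phi\sum_{r\ge2}Q(r|s)$ equals $\Psi-z=1-z$ in type $A$, and $\frac H2(\tau+z/\tau)$ in type $B$. In both cases this is $\phi-z\rho$, so $Q(\cdot|s)$ is a probability law.

For the converse, \eqref{e:clean} and \eqref{e:retry} are immediate. At positions $2$ and beyond, \eqref{e:noisy} follows from the table and $\xi_k\le\xi_{k+1}<1$. At position $1$ it reads $2\rho\xi_0\ge1$. This is an equality in type $B$. In type $A$ it follows from $\rho\ge1/(4q^4)$ and \eqref{e:pq}.

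For the direct part, let $e_k=\xi_k-z^2/\xi_k-m_k^1$. Let $f_k=m_k^0-m_0^0$ in type $A$, and $f_k=He_k$ in type $B$. We claim that
\begin{equation}\label{e:flow}
0\le e_k\le(1-z)\xi_k,\qquad 0\le f_k\le m_k^0,\qquad m_k^0-f_k+z^4(e_{k+1}+f_{k+1})=z^3/\xi_{k+1}.
\end{equation}
In type $A$ we have $e_0=g_1/p=0$ and $f_0=0$. The inequalities follow from $q>p$, $m_0^0>0$ and $e_1<0.03$. The two sides of the identity differ by $(1-z^4)g_2/q=0$. In type $B$ we have $e_k=\tau-z/\tau$. The inequalities follow from $z<\tau^2<1$, and the identity from $H-z^4(1+H)=z^2$.

For each $t=4k+2$, the sender uses the following noisy plans. The probability of each is $z^t/\phi$ times its weight.
\[
\begin{array}{c|ccccc}
\text{switch at}&t-1&t-1&t&t&t+1\\
\text{fallback}&(t,1)&(t+1,0)&(t+1,1)&(t+2,0)&(t+3,0)\\\hline
\text{weight}&e_k&f_k&m_k^1&z^2/\xi_k&m_k^0-f_k
\end{array}
\]
By \eqref{e:flow}, these plans give every $r\ge2$ the probability $Q(r|s)$. Their total probability is $n^1/\phi$. In type $A$ this is because none of them switches at position $1$. In type $B$ it follows from $\sum_kz^{4k+2}(\tau+z^2\tau)=H\tau=n^1$. With the remaining probability $n^0/\phi$, the sender makes a clean switch at position $1$.

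The invariant is that, given the past outputs, $\Pr(h=1)=n^1/\phi$ in every state but $A_1$, and $\Pr(h=1)\le n^1/\phi=1-z$ in $A_1$. So the sender can arrange to use the clean plan only when $h=0$, and the noisy plans only when $h=1$ or $s=A_1$. Every plan of positive probability is then tight. Finally, $\Pr(h'=1\mid r)$ equals $e_k/\xi_k\le1-z$ for $r=4k+2$, equals $m_k^1/(m_k^0+m_k^1)$ for $r=4k+3$, and is $0$ otherwise. The invariant is preserved, and Lemmas \ref{l:test} and \ref{l:local} apply.
\end{IEEEproof}

\begin{corollary}[the possible gain over the run-length code]\label{c:gap}
As $K_1\to\infty$,
\[
1-\log\lambda_{K_1}\sim2^{-K_1}\log e,\qquad \CF(M_{K_1,1})-\log\lambda_{K_1}\sim4^{-K_1}\log e.
\]
The ordinary capacity of $M_{K_1,1}$ without feedback is at least $\log\lambda_{K_1}+(1-o(1))4^{-K_1}\log\frac54$.
\end{corollary}

\begin{IEEEproof}
Let $S(x)=x+\dots+x^a$ and $z_0=1/\lambda_{K_1}$, so that $S(z_0)=1$. Both $z$ and $z_0$ exceed $\frac12$ and satisfy $x+\dots+x^{a-1}<1$. Hence both are $\frac12+O(2^{-a})$, and in this range $S'\to4$. Since $1-S(\frac12)=2^{-a}$, we get $z_0-\frac12\sim2^{-a-2}$, which is the first claim.

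Write \eqref{e:main} as
\begin{equation}\label{e:R}
1-S(z)=z^a(R-1),\qquad R=\frac{\sqrt{(1+z^a)(S(z)-z^a+z^{a+1})}}{1-z^{a+2}}.
\end{equation}
Here $R=1+O(2^{-a})$, so $S(z)=1+O(4^{-a})$. It follows that $R-1=\frac12z^{a+1}+z^{a+2}+O(4^{-a})\sim2^{-a-1}$. Thus $z_0-z\sim2^{-2a-3}$, which is the second claim.

For the last claim, take a word whose runs have length at most $a$. It is decoded by copying the output, except that after $a$ equal decoded symbols one writes their complement. Call a slot \emph{free} if it is a run of length $1$ between two runs of length $a$. Complementing any set of free slots creates no new noisy slot, so the same decoder still recovers the original word. It thereby locates the free slots, which act as independent Z-channels with crossover probability $\frac12$ and capacity $\log\frac54$.

Draw the run lengths independently with probabilities $z_0^r$. Each word of length $n$ then has probability $O(z_0^n)$, and the typical density of free slots is $z_0^{2a+1}/\sum_{r\le a}rz_0^r\sim4^{-K_1}$. The typical words, combined with a code for the Z-channel, give the stated rate.
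\end{IEEEproof}

\subsection{The $K_1=1$ case}
Here the receiver knows the state, as in the setting of Chen and Berger \cite{cb}, and the calculation is short. The case $K_2=2$ is in \cite{paw}. For $K_2\ge2$, let $\zeta\in(\frac12,1)$ be the unique number for which
\begin{equation}\label{e:Q}
Q(r)=\zeta^r\ \ (r<b),\qquad Q(r)=\tfrac14\zeta^r\ \ (r\ge b)
\end{equation}
is a probability law. Equivalently, $8\zeta-4=3\zeta^{K_2-1}$.

\begin{theorem}[feedback capacity of $M_{1,K_2}$]\label{t:out}
For $K_2\ge2$ and every $K_1$, we have $\CF(M_{K_1,K_2})\le\CF(M_{1,K_2})=-\log\zeta$. As $K_2\to\infty$,
\[
1-\CF(M_{1,K_2})\sim\tfrac34\,(1-\log\lambda_{K_2-1}).
\]
\end{theorem}

\begin{IEEEproof}
Use \eqref{e:Q} with one state and $v=1$. Then $D=N-2\cdot\mathbf 1\{r\ge b\}$. Call the positions $t\ge b$ of a run \emph{locked}. By (b), a clean locked position cannot end the run, while a noisy one ends it with probability $\frac12$. The expected number of noisy locked positions is therefore $2\Pr(r\ge b)$. Hence
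\begin{equation}\label{e:unlocked}
\E D=\E[\text{number of noisy unlocked positions}]\ge0 .
\end{equation}
When $K_1=1$, unlocked positions are always clean. The sender draws $\min\{r,b\}$ according to $Q$, and at each locked position it sends $\bar c$ with probability $2(1-\zeta)$. The run length has the law $Q$, so both parts of Lemma \ref{l:test} apply. The asymptotic formula follows from $2\zeta-1\sim\frac32\,2^{-K_2}$ and Corollary \ref{c:gap}.
\end{IEEEproof}

\subsection{The $K_1,K_2\ge2$ case}
The sender of Theorem \ref{t:out} sends $\bar c$ at almost every locked position when $K_2$ is large. Its failures build up long input runs, which trigger (a) in the next output run. The following theorem decides when this can be avoided.

\begin{theorem}[when input memory costs nothing]\label{t:threshold}
Let $K_1\ge K_2\ge3$. Then $\CF(M_{K_1,K_2})=-\log\zeta$ if
\begin{equation}\label{e:thr}
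(2\zeta)^{K_1-2}(5\zeta-1)\ge3,
\end{equation}
and $\CF(M_{K_1,K_2})<-\log\zeta$ otherwise. The least $K_1$ satisfying \eqref{e:thr} is asymptotic to $\frac{2\ln2}{3}2^{K_2}$.
\end{theorem}

\begin{IEEEproof}
Put $\epsilon=2\zeta-1=\frac34\zeta^b$ and $\pi=\sum_{r\ge b}Q(r)=\frac{2\epsilon}{3(1-\epsilon)}$. Let $\ell_i=2(1+\epsilon)^{-i}-1$, so that $\ell_0=1$ and $\ell_{i+1}=(\ell_i-\epsilon)/(2\zeta)$. Condition \eqref{e:thr} is equivalent to
\begin{equation}\label{e:thr2}
\ell_{a-1}-\epsilon\le(1-\epsilon)\pi .
\end{equation}
The least such $a$ is asymptotic to $(\ln2)/\epsilon$, which gives the last assertion.

Assume \eqref{e:thr2}. We construct a sender whose unlocked positions are clean and whose run lengths have the law $Q$. All probabilities in this construction are conditioned on the outputs so far, and $x^+=\max\{x,0\}$.

At a locked position, let the \emph{counter} be the number of consecutive copies of $\bar c$ just sent. It is $0$ at position $b$. If the counter is $a$, the sender sends $c$, and the slot is noisy by (a). Among the counters below $a$ it selects an event of probability $\epsilon$, taking the largest counters first and randomizing if necessary. On this event it sends $c$, which is clean. Otherwise it sends $\bar c$. The run then ends with probability $(1-\epsilon)/2=1-\zeta$, as $Q$ requires.

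We claim that $\Pr(\text{counter}\ge i)\le\ell_i^+$ for $0\le i\le a$. Suppose that this holds at one position. The selection is possible because $\ell_a^+\le1-\epsilon$. The probability of sending $\bar c$ with a counter of at least $i$ is at most $(\ell_i-\epsilon)^+$. Conditioning on the survival of the run divides this by $2\zeta$, which gives the claim at the next position. Conditioning instead on the end of the run gives $h'\le a-1$ and
\[
\Pr(h'\ge i)\le\frac{(\ell_i-\epsilon)^+}{1-\epsilon}\qquad(0\le i\le a-1).
\]
By \eqref{e:thr2}, this bound is at most $\pi$ for $i=a-1$. Lowering $i$ by one raises it by at most
\[
\frac{2\epsilon}{1-\epsilon}=\frac{3\zeta^2}{4(1-\zeta)}\,\zeta^{b-2}\le\zeta^{b-2},
\]
since $\zeta\le\frac23$ for $b\ge2$. Therefore
\begin{equation}\label{e:hall}
\Pr(h'\ge a-k)\le\pi+\zeta+\dots+\zeta^{k-1}\qquad(1\le k\le b-1).
\end{equation}

The next run can always be prolonged cleanly until it is locked. It can be ended cleanly at a length $r<b$ whenever $h'+r<a$. Both statements hold also for $h'=-1$, because $a,b\ge2$. List the options in the order ``lock'', $1,2,\dots,b-1$, with probabilities $\pi,\zeta,\dots,\zeta^{b-1}$. Couple them by quantiles with the values of $h'$, taken in decreasing order. By \eqref{e:hall}, every assigned option is available. This completes the sender, and \eqref{e:unlocked} and Lemma \ref{l:test} give $\CF=-\log\zeta$.

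Now suppose that \eqref{e:thr2} fails. Define the \emph{loss} of two consecutive runs as the divergence of the law of $(r_1,r_2)$ from $Q\times Q$, plus the expected number of their noisy unlocked positions. We show that the loss is at least some $\delta>0$, for every sender and every random initial history.

If not, take a sequence along which the loss tends to $0$. By Pinsker's inequality, the law of $(r_1,r_2)$ tends to $Q\times Q$. The probability that position $b+j$ of the first run is reached and is clean equals
\[
\Pr(r_1\ge b+j)-2\Pr(r_1=b+j)=\epsilon\pi\zeta^j+o(1).
\]
Let $E_j$ be the event that position $b+j$ is reached, positions $1,\dots,b-1$ are clean, and positions $b,\dots,b+j-1$ are noisy. Then $\Pr(E_0)=\pi+o(1)$ and $\Pr(E_{j+1})\ge\frac12(\Pr(E_j)-\epsilon\pi\zeta^j)-o(1)$. By induction, $\Pr(E_j)\ge\pi\zeta^j\ell_j-o(1)$. So the event $E_{a-1}\cap\{r_1=b+a-1\}$ has probability at least $\frac12\pi\zeta^{a-1}(\ell_{a-1}-\epsilon)-o(1)$.

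On this event the input at position $b-1$ is $c$. An input $c$ at any of the next $a$ positions would be clean, so all these inputs are $\bar c$. The second run thus has head start $a-1$, and either $r_2\ge b$ or it has a noisy unlocked position. But $\Pr(r_1=b+a-1,\ r_2\ge b)$ tends to $\frac12\pi\zeta^{a-1}(1-\epsilon)\pi$. Comparing the two probabilities gives \eqref{e:thr2}, a contradiction.

Since $Q$ has a geometric tail, the Donsker--Varadhan inequality also bounds the loss below by $\kappa\E[r_1+r_2]-\kappa'$, for constants $\kappa,\kappa'>0$. A convex combination of the two bounds shows that the loss is at least $\delta'\E[r_1+r_2]$ for some $\delta'>0$.

Extend any code, at bounded expected cost, so that it stops after an even number of runs. The mutual information is the output entropy minus $\E\sum N_j$. By the chain rule and \eqref{e:unlocked}, it is at most $1-\E T\log\zeta$ minus the expected sum of the losses of the successive pairs, each conditioned on the earlier outputs. Fano's inequality gives $\CF\le-\log\zeta-\delta'$.
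\end{IEEEproof}

Finally, the ceiling of Corollary \ref{c:gap} holds asymptotically whatever the output memory is.

\begin{theorem}[a bound for every output memory]\label{t:all}
For $K_1\ge3$ and every $K_2$, we have $\CF(M_{K_1,K_2})\le-\log\eta$, where $\eta\in(\frac12,1)$ solves $4\eta-2=\eta^{K_1-1}$. As $K_1\to\infty$, this bound is $\log\lambda_{K_1}+(1+o(1))4^{-K_1}\log e$.
\end{theorem}

\begin{IEEEproof}
Use one state, with $Q(r)=\eta^r$ for $r<a$ and $Q(r)=\frac12\eta^r$ for $r\ge a$. Let $v=\frac12$ for $h=-1$, and $v=1$ otherwise. Then
\[
D=N-\mathbf 1\{r\ge a\}-\mathbf 1\{h'=-1\}+\mathbf 1\{h=-1\}.
\]
If $h\ge0$ and $r\ge a$, then $N\ge1$ by (a). A head start of $-1$ can arise only through (a), and so only at a change of input. If $h'=-1$, the two inputs before position $r$ are therefore both $\bar c$. This rules out $r=1$, which would give $h=-1$ without a change of input. So positions $r-1$ and $r$ are both noisy, and $N\ge2$. In all cases $D\ge0$, and Lemma \ref{l:test}(i) applies.

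The number $\eta$ satisfies the first equation of \eqref{e:R} with $R=1/(2-2\eta)$. Again $R-1\sim2^{-a-1}$, so the asymptotics are those of Corollary \ref{c:gap}.
\end{IEEEproof}

Table \ref{tab} compares the run-length rates with their ceilings, and lists the thresholds of Theorem \ref{t:threshold}.

\begin{table}[h]
\centering
\caption{Run-length rates, feedback capacities and thresholds}\label{tab}
\begin{tabular}{c|cc|cc|c}
$K$&$\log\lambda_K$&$\CF(M_{K,1})$&$\log\lambda_{K-1}$&$\CF(M_{1,K})$&least $K_1$ in \eqref{e:thr} for $K_2=K$\\\hline
3&0.6942&0.7614&0&0.5850&3\\
4&0.8791&0.8902&0.6942&0.8132&6\\
5&0.9468&0.9489&0.8791&0.9174&13\\
6&0.9752&0.9757&0.9468&0.9619&27
\end{tabular}
\end{table}

\section{Conclusion}
Together with \cite{ep}, our results give the feedback capacity of the enlightened dictator channel for every memory length. They also separate two kinds of memory that look alike under zero-error block coding. With long input memory, only a vanishing fraction of the redundancy of the run-length code can be removed. With long output memory, a quarter of it can. For $K_1\ge K_2\ge3$, the full gain survives exactly when \eqref{e:thr} holds. We have not determined $\CF$ for the other pairs with $K_1,K_2\ge2$. Nor have we determined the gain without feedback in Corollary \ref{c:gap}, whose coefficient lies between $\log\frac54$ and $\log e$.

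\end{document}
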